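# Identifiability of Causal Graphs using Arbitrary Closed-Form Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

How far must the functions in a structural equation model be restricted before the joint distribution determines the causal graph? Peters, Mooij, Janzing and Schölkopf showed that it suffices to assume bivariate identifiability for every edge and a large family of conditioning sets. This hypothesis has been studied one function class at a time. We remove it, generically, for all *closed-form* mechanisms at once. These are finite compositions of additions and arbitrary smooth functions of one variable, increasing in the noise. They include additive, post-nonlinear and location-scale models, and neural networks of any depth that take the noise as an input. Our main theorem states that for every choice of mechanisms, generic noise densities make the graph identifiable within this whole class. The data generating process need not belong to the class and may contain feedback: an acyclic closed-form model that fits never omits or reverses a true edge. A second theorem treats fixed noise, for example Gaussian, and generic functions. The main theorem becomes false if the class is enlarged by integration or by merely continuous functions of one variable.

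## 1 Introduction

A basic task of causal inference is to recover a directed graph from an observational distribution. Conditional independences determine at most a Markov equivalence class. Unrestricted functional models do no better. Given a regular joint density of two variables $X$ and $Y$, the conditional distribution function

$$F(x\mid y)=\int_{-\infty}^x p(s\mid y)\,ds \tag{1}$$

yields a noise variable $F(X\mid Y)$ independent of $Y$, and hence a model from $Y$ to $X$, whatever the true direction is [Darmois, 1951].

The usual remedy is to prescribe a short formula for the mechanisms. Bivariate results exist for linear models [Shimizu et al., 2006], additive noise [Hoyer et al., 2009], post-nonlinear models [Zhang and Hyvärinen, 2009] and location-scale noise [Immer et al., 2023]. Peters et al. [2011] introduced *Identifiable Functional Model Classes* (IFMOCs) to carry such results over to many variables. Peters et al. [2014] refined their theorem, and Xia et al. [2026] gave a location-scale version.

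Little is known beyond these formulas. Galanti et al. [2020] treat a bivariate class of networks by reducing it to the post-nonlinear case. Xi et al. [2025] derive a condition for general invertible mechanisms. It involves both the forward and the unknown backward model, and they suggest that a general analysis may need new techniques. Chen et al. [2026] combine the four classical families under additional assumptions, and note that no guarantee is available when the noise is an ordinary input of a function approximator.

We show that no particular formula has to be prescribed. It is enough that the mechanisms have *some* finite formula, of unknown length, built from unknown smooth functions of one variable. The reason is that the integral in (1) generically cannot be eliminated. If it can, the joint density satisfies a differential identity in which the backward model no longer appears (Proposition 2).

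The result also covers misspecification. Peters et al. [2011] expected that a process outside the model class would not fit the class only in a wrong causal order. They extrapolated from a bivariate argument of Janzing and Steudel [2010] for additive noise. We prove a generic form of this statement for any number of variables and all closed-form classes.

Several ingredients are borrowed. Stepanova [2019] showed that analytic superpositions, in the sense of Beloshapka [2007], are not closed under integration; this is the closest mathematical precedent we know. We use a theorem of Ostrowski [1946] and standard facts on differential fields [Kolchin, 1973]. Our identity is a *telescoping relation* [Almkvist and Zeilberger, 1990], and the link between such relations and algebraic dependence of integrals or sums is known [Cassidy and Singer, 2007; Schneider, 2008]. Removing sinks one at a time follows Mooij et al. [2009] and Peters et al. [2014]. Our contributions are the criterion for smooth closed-form mechanisms and the two identifiability theorems.

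Section 2 states the results and examines their assumptions, Section 3 proves them, and Section 4 derives a procedure for recovering the graph from the distribution.

## 2 Identifiability Results

Let $X=(X_i)_{i\in\mathbf V}$ with $\mathbf V=\{1,\dots,d\}$. We assume that there are no hidden common causes and no selection bias.

**Problem** *Suppose a functional model with graph $\mathcal G$ generates $X$. Which graphs can carry a model with the same distribution whose mechanisms are given by finite formulas?*

### 2.1 Graphs and Functional Models

Graphs are directed and have no self-loops. We write $\mathbf{PA}_i$ and $\mathbf{ND}_i$ for the parents and non-descendants of $i$, $x_{-j}$ for $x$ without its $j$th coordinate, and $\partial_j$ for $\partial/\partial x_j$. Smooth means $C^\infty$, and rings contain $1$.

**Definition 1** A *mechanism* is a continuous function $f:\mathbb R^r\times\mathbb R\to\mathbb R$ that is strictly increasing in its last argument and smooth on a dense open set. A *functional model* with graph $\mathcal G$ is a system

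$$X_i=f_i(X_{\mathbf{PA}_i},N_i),\qquad i\in\mathbf V,$$

with mechanisms $f_i$ and independent noise variables $N_i$. Solving the $i$th equation for the noise defines the *residual function* $h_i$, so that $N_i=h_i(X)$.

Each $h_i$ is continuous on an open subset of $\mathbb R^d$. On a dense open part of this set it is smooth with $\partial_ih_i>0$. Let $U$ be the common domain of $h=(h_1,\dots,h_d)$. Let $U_0$ be the set of points near which $h$ is smooth, $\det Dh\neq0$ and all $\partial_ih_i>0$.

**Definition 2** A functional model, possibly cyclic, is *regular* if

- (R1) each $N_i$ has a smooth positive density $q_i$ on $\mathbb R$;
- (R2) the equations have exactly one solution for each value of the noise;
- (R3) for each edge $j\to i$, the derivative $\partial_jh_i$ is nonzero somewhere on $U_0$.

Condition (R2) is automatic for a directed acyclic graph (DAG), and (R3) says that every edge is used. Under (R2), the map $h:U\to\mathbb R^d$ is a homeomorphism by invariance of domain, and $U_0$ is dense in $U$ by the rank theorem. In a regular model every nonempty open subset of $U$ has positive probability, and on $U_0$ the density of $X$ is

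$$p=|\det Dh|\prod_i q_i\circ h_i. \tag{2}$$

### 2.2 Identifiability from Bivariate Assumptions

Fix a function class $\mathcal F$. Let $\mathcal B$ be a set of triples (bivariate function, input law, noise law) whose output depends on the input and which admit no backward model in $\mathcal F$. The models of a $(\mathcal B,\mathcal F)$-IFMOC are acyclic and satisfy two conditions for each edge $j\to i$. First, freezing the other parents of $i$ gives a function in $\mathcal F$. Second, for every $\mathbf S$ with $\mathbf{PA}_i\setminus\{j\}\subseteq\mathbf S\subseteq\mathbf{ND}_i\setminus\{i,j\}$, conditioning on some value of $X_{\mathbf S}$ gives a triple in $\mathcal B$.

**Theorem 1 [Peters et al., 2011, Theorem 2]** *Two models of the same IFMOC that induce the same distribution have the same graph.*

Peters et al. [2014] require the second condition only of the generating model, provided that the competitor is causally minimal. In both versions one must find $\mathcal B$ for the chosen class, and then check conditional laws that are given only by integrals. Competitors outside $\mathcal F$ are not excluded.

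### 2.3 Identifiability using Closed-Form Mechanisms

A germ of a smooth function is a *superposition* if it is obtained from the coordinates by finitely many additions and compositions with smooth functions of one variable. Constants, products and quotients are included; for instance, $2ab=(a+b)^2-a^2-b^2$.

**Definition 3 (Closed Form)** A mechanism for $X_i$, with residual function $h_i$, has *closed form* if the following holds at each point of a dense open subset of the domain of $h_i$, for each parent $l$. After all variables except $x_i$ and $x_l$ are frozen, the germ of $h_i$ solves an equation

$$\Psi(x_i,x_l,h_i)=0,$$

where $\Psi$ is a superposition with nonzero derivative in its third argument.

The formula $\Psi$ may vary with the point, the parent and the frozen values. For a variable $x_l$ that the mechanism ignores, the condition holds with $\Psi(x_i,x_l,n)=n-h_i(x_i)$.

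**Example 1** Taking $\Psi=f-x_i$ shows that the following mechanisms have closed form.

- The additive, post-nonlinear and location-scale mechanisms $\phi(x)+n$, $\psi(\phi(x)+n)$ and $\phi(x)+\sigma(x)n$. Here $\psi$ is smooth, and $\phi$ and $\sigma>0$ are arbitrary smooth functions of all parents.
- Any mechanism $\Lambda(\theta_1(x),\dots,\theta_r(x),n)$, where the $\theta_a$ are arbitrary smooth functions and $\Lambda$ is a network of any size. Each unit may have its own activation, continuous and smooth outside a finite set. Indeed, on a dense open set each unit's input is locally constant or avoids that finite set.

Networks that parametrize $h_i$ instead of $f_i$ are covered by $\Psi=n-h_i$.

**Definition 4** A regular model with graph $\mathcal G$ is *closed-form identifiable* if every acyclic model with closed-form mechanisms that induces the same distribution satisfies

$$\mathcal G\subseteq\tilde{\mathcal G}\qquad\text{and}\qquad F_i(h_i(X))=\tilde F_i(\tilde h_i(X))\ \text{ almost surely for all } i.$$

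Here $F_i$ is the distribution function of $N_i$, and tildes refer to the competing model, whose noise distributions are unrestricted.

If such a competitor exists, then $\mathcal G$ is acyclic and the distribution is Markov with respect to it. Hence $\tilde{\mathcal G}=\mathcal G$ whenever $\tilde{\mathcal G}$ is causally minimal, that is, whenever the distribution is Markov with respect to none of its proper subgraphs.

Our hypothesis is that no noise density solves a differential equation assembled from the mechanisms. Let $\mathcal A$ be the countable ring of functions on $U_0$ generated by $h_1,\dots,h_d$ and all their partial derivatives.

**Definition 5 (Free Noise)** Let $s_i=q_i'/q_i$. The density $q_i$ is *free* if, for every polynomial $P$ with coefficients in $\mathcal A$ and every open $O\subseteq U_0$, the identity

$$P\big(s_i\circ h_i,\ s_i'\circ h_i,\ \dots,\ s_i^{(m)}\circ h_i\big)=0\quad\text{on }O$$

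forces all coefficients of $P$ to vanish on $O$.

This is one condition per node. It involves no conditioning sets, no competing model and no other noise density. In particular, the $N_i$ may be identically distributed. Our main result is the following.

**Theorem 2** *Every regular functional model with free noise densities is closed-form identifiable.*

The next proposition, proved in the appendix, shows that no choice of mechanisms is excluded.

**Proposition 1** *Fix mechanisms satisfying (R2) and (R3).*

*(a) Let $q$ be any smooth positive density. Let $W$ range over the Fréchet space $C_b^\infty(\mathbb R)$ of bounded smooth functions with bounded derivatives. The density proportional to $qe^W$ is free at every node for all $W$ outside a meagre set. It is almost surely free if $W$ is random and $(W'(t),\dots,W^{(m)}(t))$ has a Lebesgue density for all $t$ and $m$.*

*(b) Suppose the mechanisms are built from their arguments by real constants, sums, products and continuous activations with finitely many analytic pieces, each of which solves an algebraic differential equation. Then $q$ is free whenever $q'/q$ solves no algebraic differential equation on any interval. One such density is $q(t)\propto1/\Gamma(1+t^2)$.*

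Part (b) covers ReLU, tanh and softplus networks. Thus one explicit noise density works for all their architectures and all values of their weights that give regular models.

**Corollary 1** *If the data come from a regular acyclic closed-form model with free noise, then the causal graph is the unique smallest DAG that carries a closed-form model of the distribution.*

Gaussian densities are not free. Our second result keeps the noise fixed and perturbs the functions. Call a random smooth function *nondegenerate* if, at each point, any finitely many of its distinct partial derivatives (order zero included) have a joint Lebesgue density. A Gaussian process with Gaussian kernel and any positive amplitude is an example.

**Theorem 3** *Let $\mathcal G$ be a DAG and assume (R1). Let each $f_i$ be smooth, with $f_i(x,\cdot)$ an increasing diffeomorphism of $\mathbb R$. Suppose that the density $\kappa_i(u,x)$ of $f_i(x,N_i)$ and all its partial derivatives are real-analytic in $u$. Let $\phi_i$ be independent nondegenerate random functions for the nodes with parents, and let $\phi_i=0$ otherwise. Then, for almost every realization of the $\phi_i$, the model*

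$$X_i=\phi_i(X_{\mathbf{PA}_i})+f_i(X_{\mathbf{PA}_i},N_i)$$

*is regular and closed-form identifiable.*

This applies to additive and location-scale models with Gaussian, logistic or Student noise.

### 2.4 Discussion of the Assumptions

**Genericity is needed.** Let $H$ and $B$ be the distribution functions of $N_1$ and $N_2$, and put $X_1=N_1$ and $X_2=H(X_1)+N_2$. The conditional distribution function of $X_1$ given $X_2$ is

$$\frac{B(x_2)-B(x_2-H(x_1))}{B(x_2)-B(x_2-1)}.$$

This is a superposition, and its logit is the residual function of a closed-form backward model. Here $q_1$ is not free, while $q_2$ can be chosen free. So a single non-free density can defeat the conclusion of Theorem 2. With both densities Gaussian, the example shows that Theorem 3 does not extend to all nonlinear $\phi_i$.

**Two enlargements of the class fail.** Let $X_1=N_1$ and $X_2=X_1+N_2$, with both densities as in Proposition 1(b). Theorem 2 excludes a closed-form backward model. Formula (1) provides a backward model as soon as integration is allowed. It also does so if the functions of one variable need only be continuous, because every continuous function on a cube is a finite superposition of such functions and addition [Kolmogorov, 1957].

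**Independence of mechanisms.** Freeness is a differential-algebraic version of the postulate that inputs are not tuned to mechanisms. Janzing and Steudel [2010] express that postulate through Kolmogorov complexity. We do not use faithfulness.

**Comparison with Theorem 1.** Our theorems replace the bivariate hypothesis by generic conditions and exclude a far larger class of competitors. They do not formally contain Theorem 1, which also applies to discrete variables, finitely differentiable functions and mechanisms that are not monotone in the noise. Within one small class, the specialized results have smaller exceptional sets, as the first example shows they must.

## 3 Proof

We first state four lemmata, whose proofs are in the appendix.

Let $\mathcal R$ be a countable ring of smooth functions on $U_0$. Call $x^0$ *typical* if every element of $\mathcal R$ that vanishes at $x^0$ vanishes near $x^0$.

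**Lemma 1** *Typical points are dense in $U_0$. At such a point the germs of elements of $\mathcal R$ form an integral domain. Its fraction field $K$ embeds into the fraction field $\Omega$ of $\mathbb R[[x_j-x_j^0,\,x_l-x_l^0]]$ by freezing the other variables and taking Taylor series.*

Consider a field of characteristic zero with a derivation $\partial$, and let $C=\ker\partial$ be its field of constants. For a subfield $F$ closed under $\partial$, write $F\langle z_1,\dots,z_r\rangle$ for the field generated over $F$ by all $\partial^\nu z_a$, $\nu\ge0$. The $z_a$ are *$\partial$-independent* over $F$ if all these derivatives are algebraically independent over $F$.

**Lemma 2**

*(a) If $z$ is not $\partial$-independent over $F$, then $F\langle z\rangle$ has finite transcendence degree over $F$.*

*(b) A family that is $\partial$-independent over $F$ remains so after adjoining to $F$ any set of elements whose derivatives lie in $F$.*

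*(c) Let $z$ be $\partial$-independent over $F$, and let $w\in F$ and $Q\in F\langle z\rangle$. If $\partial Q=zw$, then $Q\in F$ and $w=0$.*

*(d) If $t_0,\dots,t_m$ have derivatives in $F$ and are algebraically dependent over $F(C)$, then $\sum_\nu\gamma_\nu\,\partial t_\nu=\partial Q$ for some $Q\in F$ and $\gamma_\nu\in F\cap C$, not all zero.*

In the field $\Omega$ of Lemma 1, angle brackets refer to $\partial_j$ alone, and $C=\ker\partial_j$.

**Lemma 3** *Let the smooth germ $k(x_j,x_l)$ solve $\Psi(x_j,x_l,k)=0$, with $\Psi$ as in Definition 3. Let $\Phi\in\Omega$ be the Taylor series of $Z(x_l)R(k)$, where $Z$ and $R$ are smooth. Then there are finitely many $w_1,\dots,w_r\in\Omega$ such that*

$$\partial_l^\nu\Phi\in C\langle w_1,\dots,w_r\rangle\qquad\text{for all }\nu\ge0.$$

Call $j$ a *closed-form sink* if $X_j=g(X_{-j},M)$ for some closed-form mechanism $g$ and some $M$ independent of $X_{-j}$. This is a property of the distribution. A *reduction* of a model is obtained by successively deleting zero or more childless nodes.

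**Lemma 4** *Reductions of a regular model are regular, and free densities remain free in them. If in every reduction all closed-form sinks are childless, then the model is closed-form identifiable.*

The central step is a necessary condition for being a closed-form sink.

**Proposition 2** *Let $j$ be a closed-form sink of a regular model, and let $l\ne j$. Let $\mathcal R$ be a countable ring of smooth functions on $U_0$ that contains $p$ and is closed under $\partial_j$ and $\partial_l$. Then every nonempty open $O\subseteq U_0$ contains a typical point whose field $K$ has elements $\gamma_0,\dots,\gamma_m,Q$ with*

$$\sum_{\nu=0}^m\gamma_\nu\,\partial_l^\nu p=\partial_jQ,\qquad \partial_j\gamma_\nu=0,\qquad\gamma_m=1. \tag{3}$$

One may take for $\mathcal R$ the ring generated by the derivatives of $p$. Thus (3) is a condition on the observed density alone.

**Proof.** Let $k$ be the residual function of $g$, so that $M=k(X)$. Its domain is open and has probability one, and therefore meets $O$. By Lemma 1 we can choose a typical $x^0\in O$ at which Definition 3 applies and near which $k$ is smooth with $\partial_jk>0$.

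The map $x\mapsto(x_{-j},k(x))$ is injective and is a local diffeomorphism at $x^0$. Hence $(X_{-j},M)$ has a smooth positive density on a box around the image of $x^0$. By independence, this density is a product $Z(x_{-j})R'(n)$ of smooth functions. Near $x^0$ we obtain

$$p=Z\,R'(k)\,\partial_jk=\partial_j\big(Z\,R(k)\big).$$

Freeze all variables except $x_j$ and $x_l$, and regard $K$ as a subfield of $\Omega$. Let $\Phi$ be the Taylor series of $ZR(k)$ and put $\Phi_\nu=\partial_l^\nu\Phi$. Then

$$\partial_j\Phi_\nu=\partial_l^\nu p\in K.$$

Put $\bar K=K(C)$. By Lemma 3, all $\Phi_\nu$ lie in one field $\bar K\langle w_1,\dots,w_r\rangle$. Order the generators so that $w_1,\dots,w_s$ is a maximal subfamily that is $\partial_j$-independent over $\bar K$. By Lemma 2(a), the whole field has some finite transcendence degree $e$ over $\bar K\langle w_1,\dots,w_s\rangle$.

By Lemma 2(b), the family $w_1,\dots,w_s$ is still $\partial_j$-independent over $\bar K(\Phi_0,\dots,\Phi_e)$. If $\Phi_0,\dots,\Phi_e$ were algebraically independent over $\bar K$, they would therefore be so over $\bar K\langle w_1,\dots,w_s\rangle$. This is impossible for $e+1$ elements. So they are algebraically dependent over $\bar K$, and Lemma 2(d) applies with $F=K$. Dividing by the last nonzero coefficient gives (3). □

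**Proof of Theorem 2.** By Lemma 4 it suffices to rule out a closed-form sink $j$ that has a child $c$.

*Choice of the point.* By (R3), $\partial_jh_c\ne0$ on some nonempty open $O\subseteq U_0$. The gradients of $h_j$ and $h_c$ are linearly independent. After shrinking $O$, there is thus an $l\neq j$ such that

$$\delta:=\partial_lh_c-\rho\,\partial_jh_c\neq0\ \text{ on }O,\qquad\text{where }\rho:=\partial_lh_j/\partial_jh_j.$$

Put $z_{i\nu}=q_i^{(\nu)}\circ h_i$. Let $\mathcal R$ be generated by $\mathcal A$, all $z_{i\nu}$ and the locally constant sign of $\det Dh$. It contains $p$ by (2). Proposition 2 gives a point of $O$ at which (3) holds.

Let $K_0\subseteq K$ be generated by the germs from $\mathcal A$, and put

$$K^{i}=K_0(z_{a\nu}:a\neq i,\ \nu\ge0).$$

These fields are closed under all partial derivatives.

*Independence of the noise terms.* The derivation $D_i=\sum_a((Dh)^{-1})_{ai}\,\partial_a$ has coefficients in $K_0$. It satisfies $D_iz_{i\nu}=z_{i,\nu+1}$, and $D_iz_{a\nu}=0$ for $a\ne i$. By freeness, the germs $s_i^{(\nu)}\circ h_i$ are algebraically independent over $K_0$. They lie in $K_0(z_{i0},z_{i1},\dots)$, so $z_{i0}$ is $D_i$-independent over $K_0$ by Lemma 2(a). Lemma 2(b) now shows that

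$$z_{i0},z_{i1},\dots\ \text{ are algebraically independent over }K^i. \tag{4}$$

For $i\in\{j,c\}$ we have $\partial_jh_i\neq0$. The sequences $(\partial_j^\nu z_{i0})_\nu$ and $(z_{i\nu})_\nu$ are then related by an invertible triangular $K_0$-linear substitution. Hence $z_{i0}$ is $\partial_j$-independent over $K^i$, and $K=K^i\langle z_{i0}\rangle$. Lemma 2(c) with $w=0$ gives $\gamma_\nu\in K^j\cap K^c$.

*Removing the noise of $j$.* Define $Tb=\partial_lb-\partial_j(\rho b)$. This operator preserves $K^j$ and $K^c$, and

$$T(z_{j0}b)=z_{j0}\,Tb,\qquad T(z_{c\nu}b)=\delta\,z_{c,\nu+1}\,b+z_{c\nu}\,Tb. \tag{5}$$

We have $Tb\equiv\partial_lb$ modulo $\partial_jK$, and $\partial_l$ preserves $\partial_jK$. Write $p=z_{j0}w$, where $w\in K^j$ by (2). By induction,

$$\partial_l^\nu p\equiv z_{j0}\,T^\nu w\pmod{\partial_jK}.$$

So (3) implies $z_{j0}\sum_\nu\gamma_\nu T^\nu w\in\partial_jK$. The sum lies in $K^j$, and Lemma 2(c) yields

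$$\sum_{\nu=0}^m\gamma_\nu T^\nu w=0. \tag{6}$$

*Using the noise of $c$.* Write $w=z_{c0}w_0$ with $0\neq w_0\in K^c$. By (5), the left side of (6) is a $K^c$-linear combination of $z_{c0},\dots,z_{cm}$. The coefficient of $z_{cm}$ is $\delta^mw_0\ne0$. This contradicts (4). □

**Proof of Theorem 3.** Here $U_0=\mathbb R^d$. For each edge $j\to i$, the derivative of the new mechanism with respect to $x_j$ at the origin is almost surely nonzero, which gives (R3). There are finitely many reductions, all of the same form as the model. By Lemma 4, it suffices to fix an edge $j\to c$ and show that almost surely $j$ is not a closed-form sink.

Condition on all $\phi_i$ with $i\ne c$, and write $\phi=\phi_c$. Then $p(x)=\pi(x,\phi(x))$, where

$$\pi(x,t_0)=w(x)\,\kappa_c(x_c-t_0,\,x_{\mathbf{PA}_c})$$

for a fixed smooth $w>0$.

*The derivatives of $\phi$ act as indeterminates.* Let $\mathcal S$ be the countable ring of functions of $x$ and $t=(t_0,t_1,\dots)$ generated by $\pi$, its partial derivatives, and $t_1,t_2,\dots$. For $S\in\mathcal S$, let $S^\phi(x)$ be obtained by substituting $t_\nu=\partial_j^\nu\phi(x)$. Since $\phi$ does not depend on $x_c$,

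$$\partial_c(S^\phi)=(\partial_cS)^\phi,\qquad \partial_j(S^\phi)=(\Delta S)^\phi,\qquad \Delta:=\frac{\partial}{\partial x_j}+\sum_{\nu\ge0}t_{\nu+1}\frac{\partial}{\partial t_\nu}.$$

For fixed $x$, each $S$ is analytic in finitely many $t_\nu$. A nonzero analytic function vanishes only on a null set. So almost surely, for all $S\in\mathcal S$ and all $x\in\mathbb Q^d$, the equality $S^\phi(x)=0$ implies $S(x,\cdot)\equiv0$. We work on this event.

Suppose that $j$ is a closed-form sink. Apply Proposition 2 with $l=c$ and $\mathcal R=\{S^\phi:S\in\mathcal S\}$, obtaining a point $x^0$. Let $I$ be the ideal of those $S$ that vanish for all $x$ near $x^0$ and all $t$. By continuity, $S^\phi$ vanishes near $x^0$ if and only if $S\in I$. Thus $K$ is the fraction field of $\mathcal S/I$. It inherits all partial derivatives in $x$ and $t$, because they preserve $I$. Moreover, $K=K_1(t_1,t_2,\dots)$, where $K_1$ is generated by $\pi$ and its derivatives and $t_1,t_2,\dots$ are algebraically independent over $K_1$. Relation (3) becomes

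$$\sum_{\nu=0}^m\gamma_\nu\,\partial_c^\nu\pi=\Delta Q,\qquad\Delta\gamma_\nu=0,\qquad\gamma_m=1. \tag{7}$$

*Eliminating $Q$.* We claim that $\Delta b\in K_1$ implies $b\in K_1$ and $\partial b/\partial t_0=0$. If $b$ depended on $t_s$ with $s\geq1$ maximal, then $\Delta b$ would depend on $t_{s+1}$. Hence $b\in K_1$. Then $\Delta b=\partial b/\partial x_j+t_1\,\partial b/\partial t_0$, and the claim follows.

Apply the claim first to the $\gamma_\nu$ and then to $Q$. Differentiating (7) in $t_0$ gives

$$\sum_{\nu=0}^m\gamma_\nu\,\partial_c^\nu\frac{\partial\pi}{\partial t_0}=0.$$

Choose $x$ sufficiently close to $x^0$ and an interval of values $t_0$ on which a common denominator of the $\gamma_\nu$ does not vanish. On this interval the $\gamma_\nu$ are constant. By the Leibniz rule, $u\mapsto\kappa_c(u,x_{\mathbf{PA}_c})$ solves a homogeneous linear differential equation with constant coefficients on an interval. Its leading coefficient is $-w(x)\ne0$.

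By analyticity the equation holds on all of $\mathbb R$. The Fourier transform of this density is therefore annihilated by a nonzero polynomial. That is impossible, since the transform is continuous and equals $1$ at the origin. □

## 4 Algorithm

The proofs justify the following version of sink elimination [Mooij et al., 2009]. It works with the exact distribution and an oracle for closed-form fits.

1. Among the remaining variables, choose any closed-form sink $j$. If there is none, stop.
2. Take as parents of $j$ the other remaining variables on which its conditional distribution function depends locally, somewhere in $U$.
3. Remove $j$ and repeat.

Under the assumptions of Theorem 2, and almost surely under those of Theorem 3, each chosen node is childless in the current reduction. Its conditional distribution function is $F_j\circ h_j$ on $U$, so every reported parent set is correct, even if the procedure stops early. If the true model is acyclic and has closed form, its childless nodes are closed-form sinks, and the whole graph is returned. No backtracking is needed.

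## 5 Conclusion and Future Work

Generic identifiability of a causal graph does not depend on a particular formula for the mechanisms. It holds in the class of all smooth finite formulas that are increasing in the noise. A fit from this class contains every true edge even when the true process lies outside the class.

Three questions remain. (1) Relation (3) is necessary for a closed-form sink, and we have no exact characterization. (2) Our results concern exact distributions. Networks of unbounded size can approximate (1), so finite-sample guarantees will need a penalty on the size of the formula. (3) Hidden common causes and multidimensional noise are not treated here.

## Appendix

**Proof of Lemma 1.** The boundary of each zero set is closed and nowhere dense in $U_0$. By Baire's theorem, the points on none of these countably many boundaries are dense, and they are typical. At a typical point, evaluation is an injective homomorphism from the germs into $\mathbb R$. So the germs form a domain. The Taylor map is injective because it records the value at $x^0$. □

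**Proof of Lemma 2.** (a) Take the least $s$ such that $\partial^sz$ is algebraic over $F(z,\dots,\partial^{s-1}z)$. Differentiating its minimal equation shows that $\partial^{s+1}z\in F(z,\dots,\partial^sz)$. This field is thus closed under $\partial$ and equals $F\langle z\rangle$.

(b) A relation involves finitely many elements, so it suffices to adjoin a single $t$ with $\partial t\in F$. Suppose that $z_1,\dots,z_r$ become dependent. Then some $z_a$ is not $\partial$-independent over $F_1(t)$, where $F_1=F\langle z_1,\dots,z_{a-1}\rangle$. By (a), $F_1(t)\langle z_a\rangle$ has finite transcendence degree over $F_1(t)$, and hence over $F_1$. This contradicts independence over $F$.

(c) If $Q\notin F$, let $\partial^sz$ be the highest derivative on which it depends. Then $\partial Q$ depends on $\partial^{s+1}z$, whereas $zw$ does not. Hence $Q\in F$. Then $zw\in F$, which forces $w=0$.

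(d) We first give the classical argument for Ostrowski's theorem, over $F(C)$. Among the nonzero polynomials vanishing at $(t_0,\dots,t_m)$, choose $P$ with smallest leading monomial in a graded monomial order, and with leading coefficient $1$. Let $P^\partial$ be obtained by differentiating the coefficients. The polynomial

$$P^\partial+\sum_\nu(\partial t_\nu)\,\frac{\partial P}{\partial T_\nu}$$

also vanishes at $(t_0,\dots,t_m)$ and has only smaller monomials. It is therefore zero. Let $P_e$ be the top homogeneous part of $P$, where $e\geq1$. The terms of degree $e$ show that $P_e$ has constant coefficients. The terms of degree $e-1$ give

$$\sum_\nu(\partial t_\nu)\,\frac{\partial P_e}{\partial T_\nu}=-P_{e-1}^\partial.$$

Compare the coefficients of a monomial that occurs in some $\partial P_e/\partial T_\nu$. This yields $\sum\gamma_\nu\partial t_\nu=\partial Q$ with $Q\in F(C)$ and $\gamma_\nu\in C$, not all zero. Scale the relation so that one $\gamma_\nu$ equals $1$.

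It remains to descend to $F$. The relation involves finitely many adjoined constants, which we remove one at a time. For a differential field $E\supseteq F$ and a constant $\theta$, there is an $E$-linear map $\lambda:E(\theta)\to E$ that commutes with $\partial$ and has $\lambda(1)=1$. If $\theta$ is algebraic over $E$, take the coefficient of $1$ in the power basis. Otherwise take the coefficient of $\theta^0$ in the Laurent expansion. Applying $\lambda$ gives a relation of the same form over $E$, with one coefficient still equal to $1$. □

**Proof of Lemma 3.** Both $\Psi(x_j,x_l,n)$ and $Z(x_l)R(n)$ are superpositions. They therefore occur in a list of germs $v_1,\dots,v_r$ of the following kind. The list begins with the three coordinates. Each later $v_a$ is a sum of two earlier entries, or equals $u_a(v_b)$ with $b<a$ and $u_a$ smooth. Let $\mathcal E$ be the ring generated by the $v_a$ and all $u_a^{(\nu)}(v_b)$. By the chain rule and induction along the list, $\mathcal E$ is closed under the three partial derivatives.

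For $v\in\mathcal E$, let $\hat v\in\Omega$ be the Taylor series of $v(x_j,x_l,k(x_j,x_l))$. Let $L$ be the field generated by $C$ and all $\hat v$. By implicit differentiation, $\partial_jk$ and $\partial_lk$ are quotients of partial derivatives of $\Psi$ evaluated at $n=k$, so their series lie in $L$. Also, $\partial_l$ preserves $C$. Hence $L$ is closed under $\partial_j$ and $\partial_l$, and contains every $\partial_l^\nu\Phi$.

Let $e_\nu\in L$ be the series associated with $u_a^{(\nu)}(v_b)$. Then

$$e_0=\hat v_a,\qquad\partial_je_\nu=e_{\nu+1}\,\partial_j\hat v_b.$$

If $\partial_j\hat v_b=0$, all $e_\nu$ lie in $C$. Otherwise they all lie in $C\langle\hat v_a,\hat v_b\rangle$. Thus $L=C\langle\hat v_1,\dots,\hat v_r\rangle$. □

**Proof of Lemma 4.** Let $j$ be childless. Given the noise, each solution of the other equations extends uniquely to a solution of the full system. So the reduction satisfies (R2), and $N_j$ is independent of $X_{-j}$. The determinant $\det Dh$ is $\partial_jh_j$ times its reduced counterpart. Hence $U_0$ projects onto a dense open subset of the corresponding set of the reduction. This gives (R3). It also gives freeness: a relation in the reduction lifts to the full model, so its coefficients vanish on a dense subset of the open set in question, and then on all of it.

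For the second statement we use induction on $d$. Take a competitor as in Definition 4, and a node $j$ that is childless in $\tilde{\mathcal G}$. It is a closed-form sink, and is therefore childless in $\mathcal G$. For almost every $x_{-j}$, the two equations for $X_j$ thus give the same law. This law has no atoms, so $\tilde F_j$ is continuous.

As is standard for monotone mechanisms [e.g. Nasr-Esfahany et al., 2023], comparing conditional distribution functions gives

$$F_j\circ h_j=\tilde F_j\circ\tilde h_j$$

almost surely. By continuity this holds on all of $U\cap\tilde U$, which is open and dense in $U$. Since $F_j$ is strictly increasing, we get $\partial_lh_j=0$ on $U_0$ for every $l\neq j$ that is not a parent of $j$ in $\tilde{\mathcal G}$. By (R3), such an $l$ is not a parent of $j$ in $\mathcal G$. Now delete $j$ from both models and apply the induction hypothesis. □

**Proof of Proposition 1.** (a) Let $s=q'/q$, so that the perturbed density has logarithmic derivative $s+W'$. Suppose it is not free at node $i$, as witnessed by $P$ and $O$. Some coefficient of $P$ is nonzero at a point $x\in O$ with $h(x)\in\mathbb Q^d$. Evaluating the coefficients there gives a nonzero real polynomial $P_x$ with

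$$P_x\big(s(t)+W'(t),\dots,s^{(m)}(t)+W^{(m+1)}(t)\big)=0,\qquad t=h_i(x).$$

There are only countably many triples $(i,P,x)$, and they do not depend on $W$. The map $W\mapsto(W'(t),\dots,W^{(m+1)}(t))$ is continuous, linear and onto, hence open. So each of these equations defines a closed nowhere dense set of functions $W$. For a random $W$ as in the statement, each has probability zero.

(b) Suppose that $q_i$ is not free. Shrink $O$ so that some coefficient of $P$ vanishes nowhere, and so that the input of each activation is either constant or avoids the breakpoints. Activations with constant input may be treated as constants. Take a point of $O$ that is typical for the ring generated by $\mathcal A$ and the $s_i^{(\nu)}\circ h_i$. Define $K_0$ and $D_i$ as in the proof of Theorem 2.

By implicit differentiation, $K_0$ lies in a field of quotients of analytic germs with the following generators over $\mathbb Q$: finitely many real constants, the $x_a$ and $h_a$, and finitely many sequences $(u^{(\nu)}(v))_{\nu\geq0}$, where $u$ is an activation and $v$ its input. Each such sequence has finite transcendence degree over $\mathbb Q$, by Lemma 2(a) applied to the differential equation of $u$. Hence $K_0$ has finite transcendence degree over $\mathbb Q$.

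The relation $P$ shows that $s_i\circ h_i$ is not $D_i$-independent over $K_0$. By Lemma 2(a), the germs $s_i^{(\nu)}\circ h_i$ are then algebraically dependent over $\mathbb Q$. So $s_i$ solves an algebraic differential equation on an interval.

Finally, suppose this happened for $q(t)\propto1/\Gamma(1+t^2)$. Then $t$ and the derivatives of $\Gamma(1+t^2)$ would generate a field of finite transcendence degree over $\mathbb R$. This field contains every $\Gamma^{(\nu)}(1+t^2)$. That contradicts the theorem of Hölder [1887] that $\Gamma$ solves no algebraic differential equation. □
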